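# Spare Dimensions and Memorized Nodes in Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner-product embeddings of a stochastic block model (SBM) converge, on average over pairs of nodes, to a low-rank kernel that can forget the density of the graph. For two sparse communities this kernel has rank at most one, however many dimensions are available. We ask: what does an optimal embedding do with the dimensions that its limit leaves unused? We answer this for the population cross-entropy, on all two-block SBMs with edge probabilities below 1/2 and on sparse assortative $k$-block SBMs. Each spare dimension *memorizes* exactly one node, whose edge probabilities are predicted correctly while all other nodes stay distorted. As a result, assortative SBMs with the same limit can be told apart as soon as the dimension reaches $k$. We also determine the optimal embeddings when the dimension is proportional to the number of nodes. With two communities, the spare dimensions go to the smaller and sparser one, and its remaining members become more distorted.

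## 1. Introduction

Many network embeddings assign a vector to each node and train the inner products to predict edges (Perozzi et al., 2014; Grover & Leskovec, 2016; Kipf & Welling, 2016). A matrix of inner products is positive semidefinite (PSD), and Davison & Austern (2023) showed that this constraint can give distinct graph models the same limiting embedding. Chuang & Chaintreau (2025) worked out the consequences for two-block SBMs. In the regime containing sparse homophilous graphs, an entire line segment of models shares one limiting kernel, and smaller, sparser communities are distorted the most.

That kernel has rank one and does not depend on the embedding dimension. An embedding in $\mathbb R^{128}$ thus appears to leave 127 dimensions idle while mispredicting every edge probability. Existing theory cannot say whether they really are idle, because it controls an average over all pairs, which no small set of nodes can affect.

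We solve the rank-constrained problem precisely enough to see individual nodes. The spare dimensions turn out to be fully used, and they hold the information that the limit loses.

### 1.1 Contributions

1. **Each spare dimension memorizes exactly one node.** For fixed dimension and $n$ nodes, we find the optimal risk and the predictions of every near-optimal embedding to within total error $O(n^{2/3})$, far less than one node's contribution (Theorem 4.1). We extend the description to dimensions proportional to $n$ (Theorem 4.2).
2. **One spare dimension makes the embedding invertible.** An explicit decoder recovers a sparse assortative $k$-block SBM from any near-optimal embedding of fixed dimension $d\ge k$ (Corollary 5.1).
3. **Spare dimensions create new disparities.** They go to the smaller and sparser of two communities, whose other members are then over-densified even more. If the two communities are identical, one of them takes essentially everything (Theorem 6.1).

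## 2. Background

### 2.1 Limits of inner-product embeddings

Several works study how many dimensions are needed to represent a given graph or its statistics (Seshadhri et al., 2020; Chanpuriya et al., 2020; Lee et al., 2024). The closest to ours are the two that describe risk minimizers. Davison & Austern (2023) prove that the learned inner products approach a limiting kernel, with total error $o(n^2)$. Chuang & Chaintreau (2025) divide two-block SBMs into regimes $\Pi_d$, $\Pi_m$ and $\Pi_s$, where this kernel retains all, some or none of the information. Our results agree with these averaged limits, and describe what the average hides.

### 2.2 Excess dimensions in other models

For spectral embeddings of weighted networks, Taing & Levin (2026) show that the excess dimensions are spread over all nodes. We find the opposite behavior. It resembles the *Heywood cases* of factor analysis, where fitting only off-diagonal entries gives some variable an excessive loading (Harman & Fukuda, 1966). In a quadratic model of feature superposition, Scherlis et al. (2022) assign each feature a fraction of a dimension and find a regime where the optimal allocation is all-or-nothing. Our proof also assigns fractions of a dimension, by a different construction suited to the logistic loss.

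### 2.3 Our Setting

Fix a symmetric matrix $P\in(0,1)^{k\times k}$. Node $i\in[n]$ lies in block $c(i)$, and the block sizes are $\mathbf n=(n_1,\dots,n_k)>0$. We index blocks by $a,b$ and nodes by $i,j$. For a $k\times k$ matrix such as $P$, we write $P_{ij}$ for $P_{c(i)c(j)}$. For two blocks, $(p,q,r)=(P_{11},P_{12},P_{22})$. Let $\sigma$ be the logistic function and $\mathrm{kl}$ the Bernoulli relative entropy.

Algorithm 1 of Chuang & Chaintreau (2025) draws a fresh graph at each step and subsamples nodes uniformly. It then takes a gradient step on the cross-entropy over pairs of distinct nodes. Up to a positive factor and an additive constant, its expected loss is

$$R(K)=\sum_{i\ne j}\mathrm{kl}\big(P_{ij}\,\|\,\sigma(K_{ij})\big),\qquad K_{ij}=\langle\omega_i,\omega_j\rangle,\quad \omega_i\in\mathbb R^d. \tag{1}$$

Let $R^*(d)$ be the infimum of (1). An embedding in $\mathbb R^d$ is **$\Delta$-optimal** if $R(K)\le R^*(d)+\Delta$.

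The limiting kernel solves a $k\times k$ problem. For real block sizes $m\ge0$, let

$$\Phi(m)=\min_{X\succeq0}\ \sum_{a,b}m_am_b\,\mathrm{kl}\big(P_{ab}\,\|\,\sigma(X_{ab})\big).$$

The minimizer $X(m)$ is unique on the support of $m$. Its predictions, errors and losses are, entrywise,

$$Q(m)=\sigma(X(m)),\qquad N(m)=Q(m)-P,\qquad D(m)=\mathrm{kl}(P\,\|\,Q(m)).$$

**Definition 2.1 (Regular SBM).** $P$ is *regular* if all its entries are below $1/2$ and there is $d_0\in\{0,k-1\}$ such that $X(m)$ has rank $d_0$ for all $m>0$. An embedding in $\mathbb R^d$ then has $d-d_0$ *spare dimensions*.

**Proposition 2.2 (Regular families).**

1. *Every two-block SBM with $p,q,r<1/2$ is regular, with $d_0=1$ in $\Pi_m$ and $d_0=0$ in $\Pi_s$.*
2. *Let $\varepsilon=\max P_{ab}\le 1/10$. If $x^\top Px\ge32k\varepsilon^3\|x\|^2$ whenever $\sum_a x_a=0$, then $P$ is regular with $d_0=k-1$.*

The proof is in Appendix A.2. Part 2 covers, for example, every model with a common between-block probability and larger within-block probabilities, once $P$ is scaled down enough.

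**Definition 2.3 (Memorization).** For $H\subseteq[n]$, let $m^H$ be the block sizes of $[n]\setminus H$. The predictions that *memorize* $H$ are

$$Q^H_{ij}=\begin{cases}P_{ij}&\text{if } i\in H\text{ or }j\in H,\\ Q(m^H)_{ij}&\text{otherwise.}\end{cases}$$

Thus nodes in $H$ are predicted perfectly, and the others are embedded as though $H$ were absent.

## 3. A motivating example

Consider a single community with edge probability $0.1$. Its limiting kernel is zero, so every edge is predicted with probability $1/2$.

One dimension allows something better. Put one node at $-\Lambda$ and all others at $(\log 9)/\Lambda$. Every pair containing the first node is now predicted exactly, and the cost to the other pairs vanishes as $\Lambda\to\infty$. With $d$ dimensions, this can be done for $d$ nodes.

Since the nodes are interchangeable, one might expect that sharing the dimensions would be better still. It is not.

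**Proposition 3.1 (One community).** *Let $k=1$, with edge probability $p<1/2$, and let $D=\mathrm{kl}(p\|\frac12)$. For all $0\le d<n$,*

$$R^*(d)=(n-d)(n-d-1)\,D.$$

*Moreover, in every embedding some node $i$ has $\sum_{j\ne i}\mathrm{kl}(p\|\sigma(K_{ij}))\ge(n-d-1)D$.*

The proof is in Appendix C.1. The result is a quantitative form of the fact that $\mathbb R^d$ holds at most $d+1$ pairwise obtuse vectors (Rankin, 1955). It raises two further questions: must *every* good embedding single out individual nodes, and which nodes are chosen when there are several communities?

## 4. Memorization

### 4.1 Characterization in fixed dimension

Under the limiting kernel $X(\mathbf n)$, a node of block $a$ has loss $g_a=\sum_b n_bD_{ab}(\mathbf n)$, up to $O(1)$. The total risk is $R_0=\sum_{i\neq j}D_{ij}(\mathbf n)$. Let $g^*=\max_a g_a$.

Informally, **an optimal embedding uses $d_0$ dimensions for the limiting kernel and spends each remaining one on a node of largest loss.**

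**Theorem 4.1 (One node per spare dimension).** *Fix a regular $P$, a dimension $d\ge d_0$ and $\kappa>0$, and suppose $n_a\ge\kappa n$ for all $a$. Then*

$$R^*(d)=R_0-2(d-d_0)\,g^*+O(n^{2/3}).$$

*For every $\Delta$-optimal embedding with $\Delta\le n$, there is a set $H$ of exactly $d-d_0$ nodes such that*

$$\sum_{i\ne j}\big(\sigma(K_{ij})-Q^H_{ij}\big)^2+\sum_{i\in H}\big(g^*-g_{c(i)}\big)=O(n^{2/3}+\Delta).$$

*The implied constants depend only on $P$, $d$ and $\kappa$.*

The proof is in Appendix C.2. Two consequences are immediate when $\Delta=o(n)$:

- The error is summed over all pairs, so *every* row of predictions is determined up to vanishing mean squared error.
- If $d>d_0$ and $n$ is large, every such embedding treats some statistically identical nodes very differently. In particular, the block-constant kernel is not optimal.

The difficulty lies in the lower bound, since the problem is nonconvex and the vectors are unbounded. Given an embedding, we construct weights $s_i\in(0,1]$, with $1-s_i$ measuring how much of node $i$ is memorized. We show that the risk is essentially at least that of the limiting kernel on the weighted population. A rank inequality (Lemma B.1) then bounds $\sum_i(1-s_i)$ by the number of spare dimensions.

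### 4.2 Characterization in growing dimension

When many nodes are memorized, the proportions among the remaining nodes change, and so does their kernel. The best risk obtainable by removing $t$ nodes is

$$F(t)=\min\Big\{\Phi(m):\ 0\le m\le\mathbf n,\ \ \textstyle\sum_am_a\ge n-t\Big\}.$$

**Theorem 4.2 (The dimension–risk curve).**

1. *For any $P$, let $\rho=\max_{m>0}\operatorname{rank}N(m)$. For all $d\ge2k$,*
$$F(\rho d+k)\le R^*(d)\le F(d-2k).$$
2. *Let $P$ be regular and $2k\le d\le(1-\kappa)n$. Then $R^*(d)=F(d)+O(n)$. For every $\Delta$-optimal embedding there is a set $H$ of $d$ nodes with*
$$\sum_{i\ne j}\big(\sigma(K_{ij})-Q^H_{ij}\big)^2+\big(\Phi(m^H)-F(d)\big)=O(n+\Delta).$$
*The implied constants depend only on $P$ and $\kappa>0$.*

The proof is in Appendix C.3. Regular models with $d_0=k-1$ have $\rho=1$, so part 1 locates their entire curve to within $3k$ dimensions, for every $n$.

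Some hypothesis on $P$ is needed, because in other models two nodes can share a dimension (Appendix C.4).

**Proposition 4.3 (Shared dimensions).** *For every $\varepsilon\in(0,1)$, there is a three-block SBM with fixed block proportions, and a fixed ratio $d/n$, for which $R^*(d)\le F((2-\varepsilon)d)-\Omega(n^2)$.*

## 5. Separating SBMs with the same limit

With equal block sizes, the models $(p,q,r)=(0.1,\,0.01,\,0.1)$ and $(0.4,\,0.31,\,0.4)$ have the same limiting kernel. It predicts $0.545$ within blocks and $0.455$ between them. In $\mathbb R^6$, however, Theorem 4.1 gives five exceptional nodes. Their predictions are $0.1$ and $0.01$ in the first model, and $0.4$ and $0.31$ in the second.

A single exceptional node suffices to recover the whole model. Given an embedding and the block labels, define a decoder as follows, with all averages taken over $j\ne i$.

1. Let $\hat Q_{ab}$ be the average of $\sigma(K_{ij})$ over $i$ in block $a$ and $j$ in block $b$.
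2. Let $v_i(b)$ be $\hat Q_{c(i)b}$ minus the average of $\sigma(K_{ij})$ over $j$ in block $b$.
3. Choose $i$ maximizing $\|v_i\|$, and output $\hat P=\hat Q-v_iv_i^\top/v_i(c(i))$.

**Corollary 5.1 (Invertibility).** *In Theorem 4.1, suppose $d_0=k-1$, $d\ge k$ and $\Delta=o(n)$. Then $\hat P=P+O(\varepsilon_n)$, where $\varepsilon_n=n^{-1/6}+\sqrt{\Delta/n}$.*

*Proof.* By Cauchy–Schwarz, each average above is within $O(\varepsilon_n)$ of the corresponding average of $Q^H$. Put $N=N(m^H)$. Up to $O(\varepsilon_n)$, we have $\hat Q=P+N$, and $v_i$ is row $c(i)$ of $N$ for $i\in H$ and zero for $i\notin H$. By Lemma A.1(d), $N$ has rank one and its entries are bounded away from zero. Since $H\neq\emptyset$, the chosen node lies in $H$ for large $n$. Finally, $N=N_{\cdot a}N_{a\cdot}/N_{aa}$ for every $a$. ∎

For two blocks, neither $d\ge2$ nor $\Delta=o(n)$ can be dropped. By Theorem 4.1, the kernel shared by an equivalence class is $O(n^{2/3})$-optimal for each regular member when $d=1$. It is $O(n)$-optimal in every fixed dimension.

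## 6. Fairness and downstream tasks

### 6.1 Which nodes are memorized

**Theorem 6.1 (Allocation between two communities).** *Fix $q<r\le p<1/2$ and $\kappa>0$.*

1. *Suppose $n_1\ge n_2+\kappa n$. In Theorem 4.1 with $\Delta=o(n)$, all $d-1$ memorized nodes lie in block 2 for large $n$.*
2. *Suppose $n_1\ge n_2+\kappa n$ and $4\le d\le n_2-\kappa n$. In Theorem 4.2, all but $O(1+\Delta/n)$ nodes of $H$ lie in block 2.*
3. *Suppose $p=r$, $n_1=n_2$ and $\kappa n\le d\le(\frac12-\kappa)n$. In Theorem 4.2, all but $O(1+\Delta/n)$ nodes of $H$ lie in a single block.*
4. *As $m_1/m_2$ increases, $Q_{22}(m)$ strictly increases and $Q_{11}(m)$ strictly decreases.*

The proof is in Appendix D.

### 6.2 Link prediction

Chuang & Chaintreau (2025) measure disparity by $N_{22}/N_{11}$, the ratio of the amounts by which the two communities' internal edges are overpredicted. Let $d$ be a constant fraction of $n$, in the range of part 2. The unmemorized nodes are then embedded as a population of sizes $(n_1,n_2-d)$, in which the minority is smaller than it really is. By part 4, **raising the dimension increases overprediction among the remaining minority and decreases it in the majority.** The total risk falls, but the disparity among unmemorized nodes grows.

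### 6.3 Fairness

Memorization favors a few members of the worst-served group over their identical peers. Equal treatment need not help those peers. With one community, Proposition 3.1 shows that any embedding with equal node losses gives everyone loss at least $(n-d-1)D$. This is the loss that the unmemorized nodes already have.

If equal treatment within blocks is the goal, it suffices to add the terms $i=j$ to (1). By identity (2) below, $X(\mathbf n)$ is then the unique minimizer for $d\ge d_0$. The price is that the embedding becomes non-invertible again.

## 7. Discussion

The limiting kernel describes almost every node, while the few nodes it misses carry the information it loses. Dimension is therefore invisible in averaged statistics, yet it decides both invertibility and the treatment of individuals.

Our results concern near-minimizers of the population risk (1), with no bound on the norms of the vectors. We make no claim about training on a single observed graph, or about how quickly gradient methods approach the optimum. The exact curve for models with $\rho\ge2$ that are not regular remains open, as does the extension to random-walk sampling.

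## Impact Statement

This work is theoretical. It suggests that audits of embeddings should examine individual nodes as well as group averages, since an optimal embedding can treat identical people very differently.

---

## Appendix A. The Block Problem

We write $|v|$ for the $\ell_1$ norm of a vector and $\circ$ for the entrywise product. Inequalities written with $\le$ are entrywise. The positive constants $c,C$ may change from line to line, and $n$ is large in all asymptotic arguments.

We use Pinsker's inequality $\mathrm{kl}(u\|v)\ge2(u-v)^2$ and the fact that entrywise products of PSD matrices are PSD. Let $h$ be the binary entropy in nats. Since $\mathrm{kl}(u\|\sigma(x))=\log(1+e^x)-ux-h(u)$,

$$\mathrm{kl}(u\|\sigma(x))=(v-u)x+h(v)-h(u)+\mathrm{kl}(v\|\sigma(x)). \tag{2}$$

### A.1 Duality and the memorizing construction

The first lemma is standard convex duality. For two blocks, part (a) amounts to the optimality conditions used by Chuang & Chaintreau (2025). Set $Q(m)=P$ in rows and columns where $m_a=0$, and define

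$$T(m)=h(Q(m))-h(P),\qquad S(m,m')=\sum_{a,b}m'_am'_b\big(Q_{ab}(m)-Q_{ab}(m')\big)^2 .$$

**Lemma A.1.**

(a) *For $m>0$, a PSD matrix $X$ equals $X(m)$ if and only if $N=\sigma(X)-P$ satisfies $N\succeq0$ and $X\operatorname{diag}(m)N=0$. In particular, $\operatorname{rank}X(m)+\operatorname{rank}N(m)\le k$.*

(b) *For $m\ge 0$, $\Phi(m)=m^\top T(m)m$. If $m,m'\ge0$ and $|m|,|m'|\le n$, then $|\Phi(m)-\Phi(m')|$ and $S(m,m')$ are at most $2n|m-m'|$.*

(c) *On $m>0$, $X(m)$ is continuous and $\nabla\Phi(m)=2T(m)m=2D(m)m$. Also $2S(m,m')\le(m'-m)^\top(D(m)-T(m))(m'-m)$.*

(d) *If $P$ is regular and $m>0$, then $|N_{ab}(m)|\ge\gamma:=\frac12-\max P_{ab}$. If $d_0=k-1$, then $N(m)$ has rank one.*

*Proof.* (a) The objective is strictly convex and coercive, with gradient $\operatorname{diag}(m)N\operatorname{diag}(m)$. A PSD matrix is optimal exactly when this gradient is PSD and orthogonal to it. Two PSD matrices are orthogonal exactly when their product is zero.

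(b) Apply (2) with $u=P_{ab}$, $v=Q_{ab}(m)$ and $x=X_{ab}(m')$, and sum with weights $m'_am'_b$. Since $N(m)\circ X(m')\succeq0$,

$$\Phi(m')\ge m'^\top T(m)m'+2S(m,m'). \tag{3}$$

By (a), applied on the support of $m$, equality holds at $m'=m$. As $|T_{ab}|\le1$, we have $m'^\top T(m)m'\ge\Phi(m)-2n|m-m'|$. Exchanging $m$ and $m'$ gives the bound on $\Phi$, and (3) then gives the bound on $S$.

(c) The bound on $S$ gives continuity. By (3) and the definition of $\Phi$, we have $m'^\top T(m)m'\le\Phi(m')\le m'^\top D(m)m'$, with equality at $m'=m$. All three functions therefore have the same gradient there. The last claim follows from (3), this upper bound, and $(D-T)m=0$.

(d) If $d_0=0$, then $N_{ab}=\frac12-P_{ab}$. If $d_0=k-1$, then $\operatorname{rank}N\le1$ by (a), so $N_{ab}^2=N_{aa}N_{bb}$. Also $N_{aa}\ge\gamma$, because $X_{aa}\ge0$. ∎

**Lemma A.2 (Construction).** *If $X$ is a PSD $k\times k$ matrix and $|H|+\operatorname{rank}X\le d$, then*

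$$R^*(d)\le\sum_{i\ne j;\ i,j\notin H}\mathrm{kl}(P_{ij}\|\sigma(X_{ij})).$$

*Proof.* Write $X_{ab}=\langle\xi_a,\xi_b\rangle$ in dimension $\operatorname{rank}X$. Consider the $H\times H$ matrix with diagonal entries $\Lambda$ and off-diagonal entries $\sigma^{-1}(P_{ij})$. Its least eigenvalue tends to infinity with $\Lambda$, so for large $\Lambda$ it is the Gram matrix of a basis $(v_i)_{i\in H}$ of $\mathbb R^{|H|}$. Let $w_a$ solve $\langle w_a,v_i\rangle=\sigma^{-1}(P_{a\,c(i)})$ for all $i\in H$. Then $w_a\to0$ as $\Lambda\to\infty$.

Put $\omega_i=(0,v_i)$ for $i\in H$, and $\omega_j=(\xi_{c(j)},w_{c(j)})$ for $j\notin H$. Pairs meeting $H$ have zero loss, and all other inner products tend to $X_{ij}$. ∎

### A.2 Proposition 2.2: Regular families

**Part 1.** Since $N_{aa}>0$, Lemma A.1(a) gives $\operatorname{rank}X(m)\le1$. It also shows that $X(m)=0$ exactly when $\frac12\mathbf 1\mathbf 1^\top-P\succeq0$. This condition defines $\Pi_s$ and does not involve $m$.

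**Part 2.** Fix $m>0$. Let $\nu$ maximize $\sum m_am_b\,h(P_{ab}+\nu_a\nu_b)$ over the compact set where $\nu\ge0$ and all $P_{ab}+\nu_a\nu_b\le1$. The maximizer is interior, for the following reasons.

- We have $\nu\neq0$, because $h'(P_{ab})>0$.
- No $P_{ab}+\nu_a\nu_b$ equals 1, since shrinking $\nu$ would then increase the objective at an infinite rate.
- No $\nu_a$ is zero, since the partial derivative there would be $2m_a\sum_bm_b\nu_bh'(P_{ab})>0$.

As $h'=-\sigma^{-1}$, stationarity says that $X=\sigma^{-1}(P+\nu\nu^\top)$ satisfies $X\operatorname{diag}(m)\nu=0$. Thus all rows of $X$ have mean zero under the same positive weights.

Let $\nu_-$ and $\nu_+$ be the least and greatest entries of $\nu$. The row of $\nu_-$ has a nonnegative entry, and the row of $\nu_+$ has a nonpositive entry. The latter row also cannot exceed the former everywhere. Hence

$$\tfrac12-\varepsilon\le\nu_-\nu_+\le\tfrac12,\qquad(\nu_+-\nu_-)\nu_-\le\varepsilon .$$

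It follows that $\nu_-^2\ge\frac12-2\varepsilon\ge0.3$, then that $\nu_+/\nu_-\le\frac43$, and then that $\nu_+^2\le\frac12+\frac43\varepsilon$. Every entry of $P+\nu\nu^\top$ is therefore within $2.5\varepsilon\le\frac14$ of $\frac12$.

For $|u|\le\frac14$ we have $|\sigma^{-1}(\frac12+u)-4u|\le8|u|^3$. So for nonzero $x\perp\mathbf 1$,

$$x^\top Xx\ge4x^\top Px-125k\varepsilon^3\|x\|^2>0 .$$

Since $X$ annihilates a vector outside $\mathbf 1^\perp$, it is PSD of rank $k-1$. Lemma A.1(a) gives $X=X(m)$. ∎

## Appendix B. Turning Rank into Node Weights

### B.1 A rank inequality

The next proof uses two classical devices: counting eigenvalues by the trace of a Green's function (Bargmann, 1952), and comparing inverses entrywise (Ostrowski, 1937).

**Lemma B.1.** *Let $M,E,V,Y$ be symmetric matrices indexed by a finite set $U$, and let $s,z\in\mathbb R^U$ satisfy $s>0$ and $z_i\ge\lambda>0$. Suppose that:*

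1. *$M_{ij}\le0$ for $i\ne j$, and $Ms\ge z$;*
2. *$E\ge0$ and $E\mathbf 1\le z$;*
3. *$V\ge0$, $\ |Y_{ii}-M_{ii}+z_i|\le V_{ii}$, and $|Y_{ij}|\le|M_{ij}|+E_{ij}+V_{ij}$ for $i\ne j$.*

*Then*

$$\sum_{i\in U}(1-s_i)\le\operatorname{rank}Y+\frac1\lambda\Big(|U|\sum_{i,j}s_is_jV_{ij}^2\Big)^{1/2}.$$

*Proof.* By condition 3, we can write $Y=M'-L-V'$ with symmetric matrices such that:

- $M'_{ii}=M_{ii}$ and $L_{ii}=z_i$;
- $|M'_{ij}|\le|M_{ij}|$ and $|L_{ij}|\le E_{ij}$ for $i\neq j$;
- $|V'_{ij}|\le V_{ij}$ for all $i,j$.

Both $L$ and $\operatorname{diag}(s)\,(M'-\operatorname{diag}(z_i/s_i))\operatorname{diag}(s)$ are diagonally dominant with nonnegative diagonal, so they are PSD. Thus $G=(M')^{-1}$ exists and $0\prec G\preceq\operatorname{diag}(s)/\lambda$.

Let $M_0$ be the diagonal part of $M$, which is positive by condition 1. The nonnegative matrix $\mathrm{Id}-M_0^{-1}M$ maps $s$ to a strictly smaller vector, so its spectral radius is below 1. Its entries dominate those of $\mathrm{Id}-M_0^{-1}M'$ in absolute value. Comparing Neumann series gives $|G_{ij}|\le(M^{-1})_{ij}$. Since $|L_{ij}|\le z_j$ and $M^{-1}z\le s$,

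$$\operatorname{tr}(GL)\le\sum_{i,j}(M^{-1})_{ij}z_j\le\sum_is_i .$$

Let $\pi$ be the orthogonal projection onto the kernel of

$$G^{1/2}YG^{1/2}=\mathrm{Id}-G^{1/2}LG^{1/2}-G^{1/2}V'G^{1/2}.$$

Taking the trace against $\pi$, and using $L\succeq0$ and Cauchy–Schwarz,

$$|U|-\operatorname{rank}Y=\operatorname{tr}\pi\le\operatorname{tr}(GL)+\big(|U|\operatorname{tr}(GV'GV')\big)^{1/2}.$$

Replacing the two copies of $G$ in turn by $\operatorname{diag}(s)/\lambda$ can only increase the last trace. ∎

### B.2 Constructing the weights

Fix a PSD matrix $K$, a set $I\subseteq[n]$, and parameters $\lambda>0$ and $\theta\in\{0,1\}$. For $s\in(0,1]^n$, let $\bar s\in\mathbb R^k$ be its block sums. We evaluate $Q,N,T$ either at $\bar s$ or at the fixed sizes $\mathbf n$. Everything in this subsection holds for both choices.

Define three matrices with zero diagonal by

$$E_{ij}=\mathrm{kl}(P_{ij}\|\sigma(K_{ij})),\qquad\beta_{ij}=\mathrm{kl}(Q_{ij}\|\sigma(K_{ij})),\qquad\delta_{ij}=|\sigma(K_{ij})-Q_{ij}| .$$

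By (2),

$$E_{ij}-\beta_{ij}=N_{ij}K_{ij}+T_{ij}\qquad(i\ne j). \tag{4}$$

Let $e_i=\sum_jE_{ij}$ and $z_i=e_i+\lambda$, so that $R(K)=\sum_i e_i$. Put

$$M=N\circ K+T+\theta\,\delta\circ\delta+\operatorname{diag}(z)-E .$$

By (4) and Pinsker's inequality, $M_{ij}=\theta\delta_{ij}^2-\beta_{ij}\le-\beta_{ij}/2$ for $i\ne j$. Finally, let

$$A=\sum_{i,j}s_is_j\delta_{ij}^2,\qquad B=\sum_i(1-s_i)e_i,\qquad\Gamma=\sum_is_i(1-s_i),\qquad w=\sum_i(1-s_i).$$

**Lemma B.2.** *There is $s\in(0,1]^n$, equal to 1 outside $I$, such that*

$$R(K)\ge\bar s^\top T\bar s+\theta A+B-\lambda\Gamma+\sum_{i\notin I}\big(z_i-(Ms)_i\big). \tag{5}$$

*Moreover, the restrictions of $M,E,s,z$ to $U=\{i:s_i<1\}$ satisfy conditions 1 and 2 of Lemma B.1.*

*Proof.* Choose $0<\epsilon<\min_iz_i/(K_{ii}+1+z_i)$. Keep $s_i=1$ outside $I$. For $i\in I$, map $s_i$ to $s_i+z_i-(Ms)_i$, clipped to $[\epsilon,1]$. This map is continuous by Lemma A.1(c), so Brouwer's theorem gives a fixed point.

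If $s_i=\epsilon$, then $(Ms)_i\le(K_{ii}+1+z_i)\epsilon<z_i$, and $s_i$ would not be fixed. Hence $(Ms)_i\le z_i$ on $I$, with equality on $U$. Deleting the columns outside $U$ removes nonpositive terms from these equalities, which gives condition 1. Condition 2 is immediate.

Both $N\circ K$ and the Laplacian $\operatorname{diag}(e)-E$ are PSD. Therefore

$$\bar s^\top T\bar s+\theta A+\lambda\sum_is_i^2\ \le\ s^\top Ms\ \le\ \sum_is_iz_i-\sum_{i\notin I}\big(z_i-(Ms)_i\big).$$

Substituting $\sum_i s_iz_i=R(K)-B+\lambda\sum_i s_i$ gives (5). ∎

**Lemma B.3.** *Let $P$ be regular, $\theta=1$ and $\lambda=\gamma^2\kappa n/8$.*

(a) *If $|s|\ge1+\kappa n/2$, then $\lambda\Gamma\le(A+B)/2$.*

(b) *There is a symmetric rank-one matrix $\tilde N$, with the same diagonal as $N$, such that $|\tilde N_{ij}K_{ij}+T_{ij}|\le|M_{ij}|+E_{ij}+5\delta_{ij}$ for $i\ne j$.*

(c) *Let $H$ consist of the $t$ nodes of smallest weight, and let $u$ be the indicator of its complement. Then $|s-u|\le4\Gamma+|w-t|$. If $\tilde Q$ equals $P$ on pairs meeting $H$ and equals $Q$ elsewhere, then*

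$$\sum_{i\ne j}(\sigma(K_{ij})-\tilde Q_{ij})^2\le A+B+4n|s-u| .$$

*Proof.* (a) For $i\neq j$, Lemma A.1(d) gives $\gamma\le\delta_{ij}+|\sigma(K_{ij})-P_{ij}|$, so $\gamma^2\le2\delta_{ij}^2+E_{ij}$. Multiplying by $s_i(1-s_i)s_j$ and summing gives $\gamma^2\Gamma(|s|-1)\le2A+B$.

(b) Since $\beta_{ij}\le|M_{ij}|+\delta_{ij}$, it suffices to bound the left side by $E_{ij}+\beta_{ij}+4\delta_{ij}$. If $d_0=k-1$, take $\tilde N=N$ and use (4).

If $d_0=0$, take $\tilde N_{ab}=\sqrt{N_{aa}N_{bb}}$ and write $x=K_{ij}$. Here $Q_{ij}=\frac12$, $T_{ij}\ge0$, and $N_{ij},\tilde N_{ij}\in(0,\frac12)$. By (4),

$$|\tilde N_{ij}x+T_{ij}|\le T_{ij}+|x|/2\le E_{ij}+\beta_{ij}+\big(|x|-2\beta_{ij}\big).$$

As $\beta_{ij}=\log\cosh(x/2)$, the last bracket equals $2\log(2\sigma(|x|))\le4\delta_{ij}$.

(c) Let $v$ be the indicator of $\{s_i\ge\frac12\}$, so that $|s-v|\le2\Gamma$. The supports of $u$ and $v$ are nested, so $|u-v|=\big||u|-|v|\big|\le|w-t|+2\Gamma$. This proves the first claim.

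For each $i$, we have $\sum_{j\neq i}(\sigma(K_{ij})-P_{ij})^2\le\min(e_i/2,n)$. Pairs meeting $H$ therefore contribute at most $B+2n|s-u|$. The other pairs contribute $\sum u_iu_j\delta_{ij}^2\le A+2n|s-u|$. ∎

## Appendix C. Proofs of the Memorization Results

### C.1 Proposition 3.1: One community

Here $X=0$ and $T=D$. Lemma A.2 gives the upper bound.

For the lower bound, apply Lemma B.2 with $I=[n]$ and $\theta=0$. By (4), Lemma B.1 applies on $U$ with $Y=N\circ K+T$ and $V=0$. It gives $|s|\ge n-d-1$. Inequality (5) gives

$$D|s|^2\le\sum_is_ie_i+\lambda\Gamma\le|s|\,(\max_ie_i+\lambda).$$

Letting $\lambda\to0$ shows that $\max_ie_i\ge(n-d-1)D$. Deleting a node that attains the maximum lowers the risk by $2e_i$. Repeating the argument on the remaining nodes yields $R(K)\ge2D\sum_{t=0}^{n-d-1}t=(n-d)(n-d-1)D$. ∎

### C.2 Theorem 4.1: Fixed dimension

Evaluate $X,Q,N,T,D$ at $\mathbf n$, and put $Z=K-X$. These block matrices depend only on $\mathbf n/n$, which ranges over a compact set. So $X$ is bounded, and its $d_0$ nonzero eigenvalues are bounded below. Also $cn\le g_a\le Cn$. Convexity of the loss gives, for $i\ne j$,

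$$E_{ij}\ge c|K_{ij}|-C,\qquad\beta_{ij}\ge c\min(|Z_{ij}|,Z_{ij}^2). \tag{6}$$

Applying Lemma A.2 to $d-d_0$ nodes of a block with $g_a=g^*$ gives

$$R^*(d)\le R_0-2(d-d_0)g^*+O(1). \tag{7}$$

Now let $K$ be $\Delta$-optimal, with $\Delta\le n$.

**Step 1: Few vectors are long.** Resetting $\omega_i$ to zero lowers the risk by at least $2e_i-2n\log2$. Hence $e_i\le2n$, and (6) gives

$$\sum_{j\ne i}|K_{ij}|\le Cn\quad\text{for every }i. \tag{8}$$

Let $\tau=n^{2/3}$, $I=\{i:K_{ii}>\tau\}$ and $J=[n]\setminus I$. The Gram matrix of the unit vectors $\omega_i/\|\omega_i\|$, $i\in I$, has trace $|I|$ and rank at most $d$. By (8), its operator norm is at most $1+Cn/\tau$. Thus $|I|=O(n^{1/3})$.

**Step 2: Short vectors gain little.** Let $\beta_J=\sum_{i,j\in J}\beta_{ij}$ and $t=\sum_{i\in J}|Z_{ii}|$. The submatrix $Z_{JJ}$ has rank at most $d+k$ and entries $O(\tau)$. Its nuclear norm is at least $t$, so by (6),

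$$t^2\le(d+k)\|Z_{JJ}\|_F^2\le C\tau(t+\beta_J).$$

It follows that $t\le\beta_J/4+O(\tau)$.

Apply Lemma B.2 with this $I$, and with $\theta,\lambda$ as in Lemma B.3. Identity (2) gives $D=N\circ X+T$. So for $i\in J$,

$$z_i-(Ms)_i\ge-D_{ii}-N_{ii}Z_{ii}+\tfrac12\sum_{j\in J}\beta_{ij}.$$

The last sum in (5) is therefore at least $-\sum_iD_{ii}+\beta_J/4-O(\tau)$. By Lemma A.1(b) and (c),

$$\bar s^\top T\bar s=\Phi(\mathbf n)-2\sum_i(1-s_i)g_{c(i)}+O(|I|^2).$$

We have $R_0=\Phi(\mathbf n)-\sum_iD_{ii}$, and Lemma B.3(a) applies because $|s|\ge n-|I|$. Thus (5) becomes

$$R(K)\ge R_0-2\sum_i(1-s_i)g_{c(i)}+\frac{A+B}2+\frac{\beta_J}4-O(n^{2/3}). \tag{9}$$

Comparing with (7) and using $w\le|I|$, we obtain $\beta_J=O(n^{4/3})$.

**Step 3: The long vectors have only $d-d_0$ dimensions.** Let $\Omega$ be the $d\times k$ matrix whose column $a$ is the mean of the $\omega_j$ with $j\in J$ in block $a$. By (6) and Cauchy–Schwarz,

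$$\sum_{i,j\in J}|Z_{ij}|\le t+C\big(\beta_J+n\sqrt{\beta_J}\big)=o(n^2).$$

Hence $\Omega^\top\Omega=X+o(1)$, and the top $d_0$ singular values of $\Omega$ are bounded below. Let $\pi$ project onto the corresponding left singular vectors, with $\pi=0$ if $d_0=0$. For $i\in I$, (8) gives $\|\Omega^\top\omega_i\|=O(1)$, and so $\|\pi\omega_i\|=O(1)$.

Let $K^\perp$ be the Gram matrix of the vectors $\omega_i-\pi\omega_i$ for $i\in U\subseteq I$. It has rank at most $d-d_0$, and its entries differ from those of $K$ by $O(1)$. By Lemma B.3(b), we may apply Lemma B.1 with $Y=\tilde N\circ K^\perp$ and every $V_{ij}$ equal to a large constant. As $\tilde N$ has rank one,

$$w\le d-d_0+O(|I|^{3/2}/n)=d-d_0+O(n^{-1/2}). \tag{10}$$

**Step 4: Rounding.** Rewrite (9) as

$$R(K)\ge R_0-2(d-d_0)g^*+2(d-d_0-w)g^*+2\sum_i(1-s_i)(g^*-g_{c(i)})+\frac{A+B}2-O(n^{2/3}).$$

Together with (7) and (10), this proves the formula for $R^*(d)$. It also shows that each of

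$$n\,|d-d_0-w|,\qquad\sum_i(1-s_i)(g^*-g_{c(i)}),\qquad A+B$$

is $O(n^{2/3}+\Delta)$. By Lemma B.3(a), so is $n\Gamma$.

Let $H$ be the $d-d_0$ nodes of smallest weight. Lemma B.3(c) gives $n|s-u|=O(n^{2/3}+\Delta)$, and hence both claimed bounds with $\tilde Q$ in place of $Q^H$. Finally, Lemma A.1(c) gives $\sum_{i\neq j}(\tilde Q_{ij}-Q^H_{ij})^2\le S(\mathbf n,m^H)=O(1)$. ∎

### C.3 Theorem 4.2: Growing dimension

**Upper bound.** Let $m$ attain $F(d-2k)$, and choose $H$ with $m^H_a=\lfloor m_a\rfloor$. Then $|H|\le d-k$, so Lemma A.2 gives $R^*(d)\le\Phi(m)$.

For the lower bounds, we apply Lemma B.2 with $I=[n]$ and with $Q,N,T$ evaluated at $\bar s$. Then $\bar s^\top T\bar s=\Phi(\bar s)\ge F(w)$.

**Part 1.** Take $\theta=0$. By (4), Lemma B.1 applies with $Y=N\circ K+T$ and $V=0$, so $w\le\rho d+k$. Now (5) gives $R(K)\ge F(\rho d+k)-\lambda n$. Let $\lambda\to0$.

**Part 2.** By Lemma A.1(b), $F$ is $2n$-Lipschitz, so $R^*(d)\le F(d)+O(n)$. Take $\theta,\lambda$ as in Lemma B.3. Lemma B.1, with $Y=\tilde N\circ K+T$ and $V=5\delta$, gives

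$$w\le d+k+C\sqrt{A/n}. \tag{11}$$

Since $A\le n^2$, we have $|s|\ge\kappa n-O(\sqrt n)$, so Lemma B.3(a) applies. Using (5), (11) and $2C\sqrt{nA}\le A/4+O(n)$,

$$R(K)\ge\Phi(\bar s)+\frac{A+B}2\ge F(d)+\frac{A+B}4-O(n).$$

This proves $R^*(d)=F(d)+O(n)$.

If $K$ is $\Delta$-optimal, the same inequalities bound each of $A+B$, $n\Gamma$, $\Phi(\bar s)-F(d)$ and $n(w-d)$ above by $O(n+\Delta)$. We also need an upper bound on $d-w$. If $w<d$, rescale $\bar s$ to have total $n-d$, which makes it feasible for $F(d)$. The function $\Phi$ is homogeneous of degree two, and $\Phi(\bar s)\ge2\gamma^2|s|^2$. Therefore

$$\Phi(\bar s)-F(d)\ge2\gamma^2\big(|s|^2-(n-d)^2\big)\ge4\gamma^2\kappa n(d-w).$$

So $n|w-d|=O(n+\Delta)$ in all cases. Apply Lemma B.3(c) with $t=d$. Since $|\bar s-m^H|\le|s-u|$, Lemma A.1(b) lets us replace $Q(\bar s)$ and $\Phi(\bar s)$ by $Q(m^H)$ and $\Phi(m^H)$ at a cost of $O(n+\Delta)$. ∎

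### C.4 Proposition 4.3: Shared dimensions

Take block sizes $(n-2d,d,d)$. Let $D=\mathrm{kl}(\frac14\|\frac12)$, and for small $\zeta>0$ let

$$P=\begin{pmatrix}1/4&1/4&3/4\\1/4&1/4&\zeta\\3/4&\zeta&1/4\end{pmatrix},\qquad N^\circ=\frac14\begin{pmatrix}1&1&-1\\1&2&0\\-1&0&2\end{pmatrix}\succeq0 .$$

The matrix $h(P+N^\circ)-h(P)$ equals $D$ in its first row and column and vanishes elsewhere. By (2), $\Phi(m)\ge D(|m|^2-(m_2+m_3)^2)$. Hence

$$F((2-\varepsilon)d)\ge D(n-2d)^2+2D\varepsilon d(n-2d)-4Dd^2 .$$

Put the $t$-th nodes of blocks 2 and 3 at $-\Lambda$ and $+\Lambda$ on the $t$-th coordinate axis. Put all of block 1 at $(\log3/\Lambda)\mathbf 1$. The losses per ordered pair are:

- zero between block 1 and the other blocks;
- at most $D+2d/\Lambda^2$ within block 1;
- at most $\log2+\zeta\Lambda^2$ for the $2d$ pairs that share an axis;
- at most $\log2$ for all other pairs.

With $\Lambda^2=n/\sqrt\zeta$, the risk is at most $D(n-2d)^2+4d^2+4\sqrt\zeta\,dn$. The claim follows by taking $\zeta$ and $d/n$ to be small enough constants. ∎

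## Appendix D. Proof of Theorem 6.1

Since $q<r\le p<\frac12$, the model lies in $\Pi_m$. So for $m>0$, both $X$ and $N$ have rank one, and $N$ has no zero entries. The relation $X\operatorname{diag}(m)N=0$ then forces $X_{12}N_{12}<0$. If $X_{12}$ were positive, $N_{12}$ would be too, so $X_{12}<0$. We can therefore write $(X_{11},X_{12},X_{22})=(x^2,-xy,y^2)$ with $x,y>0$, where

$$\sqrt{\sigma(x^2)-p}\,\sqrt{\sigma(y^2)-r}=\sigma(-xy)-q,\qquad\frac{m_1}{m_2}=\frac{y\sqrt{\sigma(y^2)-r}}{x\sqrt{\sigma(x^2)-p}} .$$

**Part 4.** In the first equation, the left side strictly increases in each of $x$ and $y$, and the right side strictly decreases. Between two distinct solutions, $x$ and $y$ therefore move strictly in opposite directions. By the second equation, increasing $m_1/m_2$ increases $y$ and decreases $x$.

The other parts rest on two properties of $\phi(t)=\Phi(t,1-t)$, which is continuously differentiable on $(0,1)$ by Lemma A.1(c).

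**Claim 1: $\phi'(t)<0$ for $\frac12<t<1$.** Let $m=(t,1-t)$ and $g=Tm=Dm$, so that $\phi'(t)=2(g_1-g_2)$. For $W=T$ or $W=D$,

$$g_2-g_1=(m_1-m_2)(W_{12}-W_{11})+m_2(W_{22}-W_{11}).$$

*Case $y\le x$.* The function $h(\sigma(u))$ decreases in $|u|$, and $h(q)<h(r)\le h(p)$. So $T_{12}>T_{11}$ and $T_{22}\ge T_{11}$, which gives $g_2>g_1$.

*Case $y>x$.* Now $r\le p<Q_{11}<Q_{22}$, so $D_{22}>D_{11}$ and $N_{12}=\sqrt{N_{11}N_{22}}>N_{11}$. We have

$$D_{ab}=\int_0^{N_{ab}}\frac{u\,du}{(P_{ab}+u)(1-P_{ab}-u)} .$$

For $0\le u\le N_{11}$, we have $q+u<p+u$ and $(q+u)+(p+u)\le\sigma(-xy)+\sigma(x^2)<1$. Hence $(q+u)(1-q-u)<(p+u)(1-p-u)$. So $D_{12}>D_{11}$, and again $g_2>g_1$.

**Claim 2: $\phi(t)\ge\phi(1-t)$ for $0<t\le\frac12$.** For $u_1,u_2\ge0$, consider the kernel with $X_{aa}=u_a/m_a^2$ and $X_{12}=-\sqrt{u_1u_2}/(m_1m_2)$. Its objective value is

$$\sum_am_a^2\log\big(1+e^{u_a/m_a^2}\big)-\sum_aP_{aa}u_a-\sum_am_a^2h(P_{aa})+2m_1m_2\,\mathrm{kl}(q\|\sigma(X_{12})).$$

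Start from the optimum for $m=(t,1-t)$, and sort both $m$ and $u$ in decreasing order. The last term is unchanged. The second and third terms do not increase, by the rearrangement inequality. Neither does the first, since the derivative $\sigma(u_a/m_a^2)$ of its summand in $u_a$ is nonincreasing in $m_a$. The result is a feasible kernel for sizes $(1-t,t)$, which proves the claim.

**Part 1.** At sizes $\mathbf n$, Claim 1 and compactness give $g_2-g_1\ge cn$. Theorem 4.1 gives $\sum_{i\in H}(g^*-g_{c(i)})=o(n)$. So $H$ contains no node of block 1 for large $n$.

**Parts 2 and 3.** Let

$$t=\frac{m_1^H}{n-d},\qquad t^*=\frac{n_1}{n-d},\qquad\tilde t=\max(t,1-t).$$

In both parts, $\tilde t\le t^*$ and $\frac{1+\kappa}2\le t^*\le1-\kappa$. The upper half of the interval $[\tilde t,t^*]$ lies in $[\frac12+\frac\kappa4,1-\kappa]$, where $\phi'\le-c$. The two claims therefore give

$$\phi(t)-\phi(t^*)\ge\phi(\tilde t)-\phi(t^*)\ge c\,(t^*-\tilde t).$$

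On the other hand, $F(d)\le(n-d)^2\phi(t^*)$, so Theorem 4.2 bounds the left side by $O((n+\Delta)/n^2)$. Thus

$$(n-d)(t^*-\tilde t)=O(1+\Delta/n).$$

In part 3, this quantity is the number of nodes of $H$ in whichever block contains fewer of them, as required.

In part 2, we have $1-t\le n_2/(n-d)\le t^*-\kappa$. Hence $t^*-\tilde t\ge\min(t^*-t,\kappa)\ge\kappa(t^*-t)$. The number of nodes of $H$ in block 1 is $(n-d)(t^*-t)$, which is therefore $O(1+\Delta/n)$. ∎
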